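# Learning Parity Functions Exactly with Product Networks using Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Parity functions are a standard hard case for gradient-based learning. Larue et al. (2026) studied a single product node trained on Bernoulli inputs of density $p_e=1/N$. For learning rates below about $N/55$, they proved that a mean-field model of training approaches a small interval around the target. We prove that stochastic gradient descent itself, from the same Gaussian initialization, converges exactly and geometrically to any target parity using $N^{1+\delta}$ samples, for every fixed $\delta>0$. The learning rate may be any fixed fraction of $N^2/(2N-1)$, and this threshold is sharp. The theorem extends to noisy labels and to densities up to $N^{-9/10}$, with polynomial sample complexity whenever $p_e=O(\log N/N)$. From a small initialization it gives $(e^{Np_e}/p_e)^{1+\delta}$ samples at constant noise, which nearly matches a statistical query lower bound. With clipped weights and $p_e=1/N$, the optimal $\Theta(N\log N)$ samples suffice from every initialization.

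## 1 Introduction

Parities are basic operations in coding theory and cryptography, and they have long served as a test of what neural networks can learn. Gaussian elimination recovers a noiseless parity of $N$ bits efficiently. On uniform inputs, however, methods that rely on approximate averages need exponential resources (Kearns, 1998; Abbe & Sandon, 2020).

Sparse inputs make the problem easier. Larue et al. (2026) observed that one product node with $N$ weights learns arbitrary parities from such inputs, even for $N=100{,}000$. Their analysis leaves several questions open. Does the algorithm reach the target exactly, and from how many samples? How large can the learning rate be? How dense can the inputs be? This paper addresses these questions.

### 1.1 Related Work

The closest result is Proposition "Closure – Parity Learning Convergence" of Larue et al. (2026). It replaces each gradient coordinate by its expectation over both the data and the other weights. This gives a recursion for a mean $\mu[k]$ and a variance $\sigma^2[k]$, whose target values are zero. For $p_e=1/N$, $N\ge18$ and $\alpha<\alpha_2$, where $\alpha_2<N/55$, the variance vanishes and the mean approaches an interval of length $O(1/N)+O(\alpha/N)$. No convergence rate for the mean and no finite-sample guarantee is proved. The accompanying experiments suggest a learning rate limit near $N/2$. We build on the observation, made there, that the update is nearly the same affine map on all weights with the same target.

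The node is the neural multiplication unit of Madsen & Johansen (2020), who clip its weights to $[0,1]$. Barak et al. (2022) analyze a different product architecture for low-degree parities on uniform inputs.

Non-uniform data also help other models. Malach et al. (2021) give a one-step argument for biased inputs and a model containing a parity module. Cornacchia & Mossel (2023) learn degree-$d$ parities with layerwise training, a curriculum, and batches of size $\tilde\Theta(N^2d^3)$. Abbe et al. (2023) obtain $\tilde O(N)$ layerwise steps for constant degree. Cornacchia et al. (2026) treat constant degree with random-walk data. Our results hold for every degree, with the squared loss and one constant learning rate.

We use several known techniques:

- the separation of drift and martingale terms in online SGD (Ben Arous et al., 2021);
- the study of a scalar map through its second iterate (Coppel, 1955);
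- the avoidance of unstable fixed points (Lee et al., 2016; Nar & Sastry, 2018);
- statistical query lower bounds by hypercontractivity (Feldman et al., 2018; Dudeja & Hsu, 2021).

### 1.2 Our Work

We keep the node, loss and initialization of Larue et al., and analyze **the stochastic algorithm on all $N$ weights**.

| | Larue et al. (2026) | Theorem 4.3 |
|---|---|---|
| Dynamics | Mean-field recursion | SGD, including batch size one |
| Limit | Interval around the target | The target, at a geometric rate |
| Learning rate at $p_e=1/N$ | Below $\alpha_2<N/55$ | Any fixed fraction of $N^2/(2N-1)$ |
| Samples at $p_e=1/N$ | No bound | $N^{1+\delta}$ |
| Density | $p_e=1/N$ | $1/N\le p_e\le N^{-9/10}$ |
| Label noise | Not treated | Exact recovery after rounding |

The proof has two main ingredients. A **weighted distance** contracts all the way to the stability threshold, even when the iterates overshoot. A **tracking argument** keeps every weight close to a two-dimensional system, without errors that grow exponentially in time.

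### 1.3 Plan of the Paper & Contributions

**Section 2** defines the problem, and **Section 3** removes the target from the dynamics. **Section 4** states the convergence results and outlines their proofs. **Section 5** gives lower bounds. The appendices contain all proofs.

**Main Contribution:** Theorem 4.3 proves exact, finite-sample convergence of plain SGD on a product node, for sufficiently large $N$, up to the sharp learning rate threshold. Two further results hold for every $N\ge18$. Theorem 4.2 gives exact convergence of the mean-field recursion up to that threshold, and Theorem 4.5 gives optimal sample complexity with clipped weights.

## 2 Problem Formulation

The XOR node with weights $w\in\mathbb R^N$ is

$$f(w;x)=\frac12\Big[1-\prod_{i=1}^N(1-2w_ix_i)\Big].\tag{1}$$

For binary $w$ and $x$, it equals $\bigoplus_i w_ix_i$. The input bits are independent Bernoulli variables with parameter $p_e$. The label $y$ is $f(w^{\rm true};x)$, flipped independently with probability $(1-\rho)/2$. Here $w^{\rm true}\in\{0,1\}^N$ is arbitrary and $0<\rho\le1$. The noiseless case is $\rho=1$.

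At every step, SGD draws $M$ fresh samples and sets

$$w[k+1]=w[k]-\frac{\alpha}{M}\sum_{l=1}^M\nabla_w\big(f(w[k];x_l)-y_l\big)^2.\tag{2}$$

We write $M=\infty$ for descent on the expected loss. Unless stated otherwise, the initial weights are independent $\mathcal N(1/2,\sigma^2)$ variables. Larue et al. use $\sigma=1/2$.

Our bounds involve three quantities:

$$\kappa=(N-1)p_e,\qquad \alpha_c=\frac1{p_e(1+\kappa)},\qquad \Lambda=\frac1{p_e(1-p_e)^{N-1}}.\tag{3}$$

The number $\Lambda$ is the expected waiting time for a given one-hot input. It satisfies $\Lambda\sim e^{Np_e}/p_e$ when $Np_e^2\to0$. At $p_e=1/N$, we have $\Lambda\le eN$ and $\alpha_c=N^2/(2N-1)$.

## 3 Parity Functions & Product Nodes

Put $t_i=1-2w_i^{\rm true}$ and $u_i=t_i(1-2w_i)$. Then $|u_i-1|=2|w_i-w_i^{\rm true}|$. Rounding $w_i$ to the nearest element of $\{0,1\}$ is correct whenever $u_i>0$.

Let $S$ be the support of $x$. Let $\xi=-1$ if the label is flipped, and $\xi=1$ otherwise. The loss of one sample is $\frac14(\xi-\prod_{j\in S}u_j)^2$, whatever the target. With $\gamma=2\alpha/M$, each sample in the batch adds $\gamma Y_i$ to $u_i$, where

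$$Y_i=x_i\Pi_i(\xi-u_i\Pi_i),\qquad \Pi_i=\prod_{j\in S\setminus\{i\}}u_j.\tag{4}$$

Define

$$a_j=1-p_e+p_eu_j^2,\quad b_j=1-p_e+p_eu_j,\quad A_i=\prod_{j\ne i}a_j,\quad B_i=\prod_{j\ne i}b_j.$$

Independence gives $\mathbb E\Pi_i^2=A_i$ and $\mathbb E\Pi_i=B_i$. With $\eta=2\alpha p_e$, the update becomes

$$u_i[k+1]=(1-\eta A_i[k])u_i[k]+\eta\rho B_i[k]+\zeta_i[k],\tag{5}$$

where $\zeta_i=\gamma\sum_l(Y_{l,i}-\mathbb EY_i)$ has conditional mean zero. For $M=\infty$, we set $\gamma=0$ and $\zeta=0$.

When $\rho=1$, the drift is $-\eta\nabla F(u)$, where $F=(\prod_ja_j-2\prod_jb_j)/(2p_e)$. Let $A_{ij},B_{ij}$ denote the products that omit both $i$ and $j$. Then

$$\partial_iF=u_iA_i-B_i,\qquad \partial_{ii}F=A_i,\qquad \partial_{ij}F=p_e(2u_iu_jA_{ij}-B_{ij})\quad(i\neq j).\tag{6}$$

At the target $u=\mathbf 1$, the gradient vanishes. The Hessian there has eigenvalue $1+\kappa$ along $\mathbf 1$, and $1-p_e$ on the orthogonal complement. The value $\alpha_c$ is the learning rate at which $\eta(1+\kappa)=2$.

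## 4 Learning Parities under Sparsity

*This section states the results and explains how the steps fit together. The details are in Appendices B–D.*

**Assumption 4.1 (System Assumptions).** Fix $b\in(0,1)$. Assume $N\ge18$, $1/N\le p_e\le1/18$, $0\le\sigma\le1/2$ and $0<\alpha\le b\alpha_c$. If $\rho<1$, assume also $\alpha\le\frac23\alpha_c$.

### 4.1 Approximately Gaussian Model Weights

Write $u_i[0]=2\sigma Z_i$, with independent standard Gaussians $Z_i$. We will show that $u_i[k]\approx m[k]+s[k]Z_i$ for all $i$ simultaneously (Proposition C.1). Here $m[0]=0$, $s[0]=2\sigma$, and

$$\begin{aligned}m[k+1]&=(1-\eta A[k])m[k]+\eta\rho B[k],\\ s[k+1]&=(1-\eta A[k])s[k].\end{aligned}\tag{7}$$

Let $G(y)=(1-p_e+p_ey)^{N-1}$. We call (7) an **$\varepsilon$-trajectory** if, at each step,

$$|A-G(m^2+s^2)|\le\varepsilon G(m^2+s^2),\qquad |B-G(m)|\le\varepsilon G(m).\tag{8}$$

The recursion of Larue et al. is exactly the case $\varepsilon=0$, $\rho=1$, with $m=1-2\mu$ and $s^2=4\sigma^2[k]$.

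For SGD, we take $A[k]$ and $B[k]$ from the actual iterates. The deviations of the weights then obey a contracting linear recursion. In exchange, we must analyze every $\varepsilon$-trajectory.

### 4.2 Convergence Analysis – Variance and Mean

**Variance.** Every $\varepsilon$-trajectory with small $\varepsilon$ stays in a region where $\eta A<12/7$. Hence $s[k]$ decays geometrically (Proposition B.3).

**Mean.** For $s=0$, $\varepsilon=0$ and $\rho=1$, the mean follows the map

$$g(m)=m+\eta\big(G(m)-mG(m^2)\big).\tag{9}$$

Near $\alpha_c$, one step of $g$ can increase $|m-1|$. We give more weight to distances above $1$ than to distances below $1$. The weighted distance contracts at every step (Proposition B.2).

**Theorem 4.2 (Exact Mean-Field Convergence).** *Under Assumption 4.1, the recursion of Larue et al. satisfies*

$$|\mu[k]|+\sigma[k]\le C\kappa\,e^{-c\alpha k/\Lambda}\qquad(k\ge0),$$

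*where $C,c>0$ depend only on $b$. In particular, for $p_e=1/N$ it converges to the target for every $N\ge18$ and every $0<\alpha<N^2/(2N-1)$.*

### 4.3 Closure

Tracking brings every weight close to its target. In that neighborhood, and without label noise, the sampling error is proportional to the remaining distance (Proposition C.2). This yields exact convergence.

**Theorem 4.3 (Closure – Exact Parity Learning by SGD).** *Fix $b,\delta\in(0,1)$. There are constants $C_0,c_0,N_0>0$, depending only on $b$ and $\delta$, with the following property. Suppose that Assumption 4.1 holds, that $N\ge N_0$, $p_e\le N^{-9/10}$ and $\rho\ge N^{-1/2}$, and that*

$$M\ge\alpha\Gamma,\qquad \Gamma=\rho^{-2}\Lambda^\delta e^{C_0\kappa\sigma^2}.\tag{10}$$

*Let $T=\lceil C_0\Lambda\log N/\alpha\rceil$. For every target, with probability at least $1-C_0/N$, the iterates (2) satisfy the following.*

1. *If $\rho=1$, then for all $k\ge T$,*
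$$\|w[k]-w^{\rm true}\|_2\le\tfrac14e^{-c_0\alpha p_e(k-T)}.$$
2. *For every admissible $\rho$, rounding $w[k]$ gives $w^{\rm true}$ for all $T\le k\le NT$.*
3. *For all $k\le\Lambda/(16\kappa\alpha)$, we have $\|w[k]-w^{\rm true}\|_1\ge N/3$.*

Since $\kappa$ and $\log N$ are at most $\log\Lambda$, parts 1 and 3 determine the noiseless convergence time up to a factor $O(\log^2\Lambda)$.

**Remark 4.4 (Sample Complexity).** Take $M=\lceil\alpha\Gamma\rceil$ with any admissible $\alpha\ge1/\Gamma$. This includes $M=1$. The number of samples is then

$$MT=O\big(\rho^{-2}\Lambda^{1+\delta}e^{C_0\kappa\sigma^2}\log N\big).$$

After adjusting $\delta$, we obtain three consequences.

- For $p_e=1/N$, $\sigma=1/2$ and $\rho=1$, SGD uses $O(N^{1+\delta})$ samples. With $\alpha=0.49N$, it takes $O(\log N)$ steps.
- For $p_e=O(\log N/N)$, the count is polynomial for every $\sigma\le1/2$.
- If $\sigma\to0$ or $Np_e=o(\log N)$, the count is $O(\rho^{-2}\Lambda^{1+\delta})$.

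### 4.4 Convergence with Clipped Weights

Clipping removes the loss $N^\delta$ and the need for a random initialization.

**Theorem 4.5 (Convergence from Every Initialization).** *Let $N\ge18$, $0<p_e\le1/N$, $\rho=1$ and $0<\alpha\le\min\{1/(55p_e),M/200\}$. After each step of (2), clip every weight to $[0,1]$. For every $w[0]\in[0,1]^N$,*

$$\mathbb E\|w[k]-w^{\rm true}\|_2^2\le(1-\alpha p_e/25)^k\,\|w[0]-w^{\rm true}\|_2^2.$$

*In particular, take $M\le3/p_e$ and $\alpha=M/200$. Rounding recovers the target with probability at least $1-\delta$ once $kM\ge5000\,p_e^{-1}\log(4N/\delta)$.*

## 5 Optimality of the Guarantees

### 5.1 Impact of the Learning Rate $\alpha$

**Proposition 5.1 (Failure above $\alpha_c$).** *Let $N\ge2$, $0<p_e<1$, $\rho=1$, $M=\infty$ and $\alpha>\alpha_c$. The initial points from which $w[k]\to w^{\rm true}$ form a Lebesgue null set.*

Thus Theorem 4.3, which includes $M=\infty$, is false for every $b>1$. At unit sparsity, $\alpha_c$ agrees with the limit of about $N/2$ measured by Larue et al.

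### 5.2 Impact of Dataset Sparsity $p_e$

The oracle $\mathrm{VSTAT}(n)$ of Feldman et al. (2017) models averages over $n$ samples. Given a function $\phi(x,y)\in[0,1]$ with mean $P$, it returns $P$ up to an error of at most $\max\{1/n,\sqrt{P(1-P)/n}\}$.

**Proposition 5.2 (Statistical Query Lower Bound).** *Let $0<p_e\le1/2$ and $2\le r\le1/p_e$. There is a valid $\mathrm{VSTAT}(n)$ oracle against which every algorithm making $Q$ queries recovers a uniformly random target with probability at most*

$$2^{-N}+Q\Big(\frac{2(r-1)\rho^2n}{\Lambda}\Big)^{r/2}.$$

Taking $r=2$ shows that success probability $2/3$ requires $Qn=\Omega(\Lambda/\rho^2)$. This is superpolynomial when $Np_e/\log N\to\infty$. If $2\log(4Q)\le1/p_e$, taking $r=2\log(4Q)$ gives

$$n=\Omega\Big(\frac{\Lambda}{\rho^2\log(4Q)}\Big).$$

So SGD reaches the largest order of density at which statistical query algorithms can be efficient. In the last regime of Remark 4.4, its sample count is within a factor $O(\Lambda^\delta\log N)$ of the bound for polynomially many queries.

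This comparison does not cover algorithms that exploit individual samples, such as Gaussian elimination. The next bound covers all algorithms.

**Proposition 5.3 (Coverage Lower Bound).** *Any algorithm that recovers a uniformly random target with probability at least $1/2$ needs at least $(1-p_e)p_e^{-1}\log(N/2)$ samples.*

The sample complexity in Theorem 4.5 is therefore optimal up to a constant factor.

## 6 Conclusion

Plain SGD on one product node learns every parity exactly from sparse inputs. It does so up to the sharp learning rate threshold, and it tolerates label noise at two thirds of that threshold. Its convergence time is $e^{Np_e}/(\alpha p_e)$ up to a factor $O(\log^2\Lambda)$. This suggests that the breakdown near $p_e=7/N$ reported by Larue et al. reflects their fixed training budget.

Some points remain open. We have not made $N_0$ explicit. We prove failure above $\alpha_c$ only for the expected loss. For constant $\sigma$ and $p_e$ of order $\log N/N$, our sample bound is polynomial, but its exponent does not match the lower bound.

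## Appendix Guide

**Appendix A** fixes notation. **Appendix B** analyzes $\varepsilon$-trajectories and proves Theorem 4.2. **Appendix C** transfers this analysis to SGD and proves Theorem 4.3. **Appendices D and E** prove Theorem 4.5 and the lower bounds, and do not depend on B or C.

## A Notations

We write $p=p_e$ and $\langle v\rangle=N^{-1}\sum_iv_i$. Logarithms are natural. Positive constants $C,c$, including those in $O(\cdot)$, may change from line to line. They depend only on $b$ in Appendix B, and only on $b,\delta$ in Appendix C. Put

$$\beta=\frac\alpha{\alpha_c},\qquad \eta=\frac{2\beta}{1+\kappa},\qquad \omega=\eta G(0)=\frac{2\alpha}{\Lambda}.$$

Appendices B and C use Assumption 4.1. It gives $\kappa\ge17/18$ and $\omega\le\eta\le36/35$. For $y,v\ge0$,

$$G(y)\le e^{\kappa(y-1)},\qquad G(0)\ge e^{-18\kappa/17},\qquad G(y)\le G(y+v)\le G(y)e^{18\kappa v/17}.\tag{11}$$

Also $\Lambda\ge\max\{N,e^\kappa\}$.

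## B Analysis of the Two-Dimensional Dynamics

### B.1 The Zero-Variance Map

For $m\ge0$, we have $G(m)-mG(m^2)=(1-m)H(m)$, where

$$H(m)=G(m)+m^2\int_0^1G'\big((1-\theta)m+\theta m^2\big)\,d\theta.$$

The function $H$ is increasing, $H\ge G$, and $H(1)=1+\kappa$. With $h=H/(1+\kappa)$, the map (9) satisfies

$$g(m)-1=(m-1)(1-\eta H(m))=(m-1)(1-2\beta h(m)).\tag{12}$$

Set $\kappa'=\kappa-p$ and

$$\nu=\frac{3\kappa(2+\kappa')}{2(1+\kappa)}.$$

We have $\kappa/(1+\kappa)\ge17/35$ and $(2+\kappa')/(2+\kappa)\ge52/53$. Since $\frac32\cdot\frac{17}{35}\cdot\frac{52}{53}>1/\sqrt2$ and $\kappa\ge1/2$,

$$(2+\kappa)/\sqrt2\le\nu\le5\kappa/2.\tag{13}$$

**Proposition B.1 (Bounds on the Scalar Map).** *For $z\ge-1$ and $0\le m\le1$,*

$$h(1+z)\le e^{\nu z+\nu^2z^2/2},\qquad g(m)\le1+\frac4{27\kappa}.$$

*Proof.* **First bound.** For $m=1+z$, the argument of $G'$ is $1+(1+\theta)z+\theta z^2$. Using $G'(1+y)\le\kappa e^{\kappa'y}$ and $m^2\le e^{2z}$, we obtain

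$$h(1+z)\le e^{\kappa z^2}\,\mathbb Ee^{Xz}.$$

Here $X=\kappa$ with probability $1/(1+\kappa)$. Otherwise $X=2+\kappa'(1+\theta)$, with $\theta$ uniform on $[0,1]$. Thus $\mathbb EX=\nu$ and $X\in[\kappa,2+2\kappa]$. Hoeffding's lemma gives $\mathbb Ee^{Xz}\le e^{\nu z+(2+\kappa)^2z^2/8}$. Finally,

$$\kappa+(2+\kappa)^2/8\le(2+\kappa)^2/4\le\nu^2/2.$$

**Second bound.** For $m=1-d\in[0,1]$,

$$H(m)\le G(m)+m^2G'(m)\le(1+\kappa)e^{-\kappa d}.$$

With $y=\kappa d$, (12) gives $\kappa(g(m)-1)\le y(2e^{-y}-1)$. This is negative for $y>1$. For $y\le1$, it is at most $y(1-y)^2\le4/27$. ∎

Define the weighted distance

$$\Phi(m)=\begin{cases}1-m,&m\le1,\\ (m-1)\exp\big(2\nu(m-1)+\nu^2(m-1)^2\big),&m>1.\end{cases}$$

**Proposition B.2 (Contraction up to the Threshold).** *For every $m\ge0$,*

$$\Phi(g(m))\le\max\{\beta^2,\,1-\eta G(m)\}\,\Phi(m).$$

*Proof.* If $\eta H(m)\le1$, the step does not cross $1$. By (12), both $|m-1|$ and $\Phi(m)$ are multiplied by at most $1-\eta H(m)\le1-\eta G(m)$.

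Otherwise the step crosses $1$, unless $m=1$. The inequality $2a-1\le a^2$ gives

$$|g(m)-1|\le\beta^2h(m)^2|m-1|.\tag{14}$$

**Crossing from above.** By Proposition B.1, the right side of (14) is at most $\beta^2\Phi(m)$.

**Crossing from below.** Put $x=\nu(1-m)$ and $x'=\nu(g(m)-1)$. By (14), it suffices to prove

$$h(m)^2e^{2x'+x'^2}\le1.\tag{15}$$

Suppose $x\le1$. Then $h(m)^2\le e^{-2x+x^2}\le e^{-x}$, so $x'\le xe^{-x}$. Hence (15) follows from

$$2e^{-x}+xe^{-2x}\le2-x.$$

To verify this, put $q=e^{-x/2}\in[0.6,1]$. We have $1-e^{-x}\ge xq$, so it suffices that $2q\ge1+q^4$. This holds because

$$2q-1-q^4=(1-q)(q^3+q^2+q-1)\ge0.$$

Suppose $x>1$. Monotonicity gives $h(m)^2\le h(1-1/\nu)^2\le e^{-1}$. Proposition B.1 and (13) give $x'\le10/27$. Thus $2x'+x'^2<1$, which proves (15). ∎

### B.2 Convergence Analysis – Variance

Set $\bar m=1+0.149/\kappa$, so that $\bar m<1.158$.

**Proposition B.3 (Domain Invariance and Variance Convergence).** *Let $\varepsilon\le10^{-4}$, and suppose (8) holds for all $k<n$. Then, for $k\le n$,*

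$$0\le m[k]\le\bar m,\qquad |s[k]|\le2\sigma e^{-\omega k/7}.$$

*For $k<n$, we have $A[k]\le1.64$ and $|1-\eta A[k]|\le1-\eta A[k]/6$. If $\rho<1$, then also $\eta A[k]\le1$.*

*Proof.* Let $\bar s=\max\{0,\,2.76/(1+\kappa)-1\}$, and define

$$\mathcal R_1=\{m\ge0,\ |s|\le1,\ m^2+s^2\le\bar m^2\},\qquad \mathcal R_2=\{0\le m\le\bar m,\ |s|\le\bar s\}.$$

The initial state lies in $\mathcal R_1$. We show inductively that the state stays in $\mathcal R_1\cup\mathcal R_2$, and in $\mathcal R_1$ if $\rho<1$. Write $(m^+,s^+)$ for the next state.

**Bounds on $A$.** We have $\kappa(\bar m^2-1)\le0.149\cdot2.158<0.3216$. Therefore $A\le1.38$ on $\mathcal R_1$, by (11). Since $\kappa/(1+\kappa)^2\le1/4$,

$$\kappa\bar s^2\le(1.76-17/18)^2/4<0.167.$$

Therefore $A\le1.38e^{0.167}<1.64$ on $\mathcal R_2$. In both regions $\eta A<12/7$. Since also $A\ge(1-\varepsilon)G(0)$,

$$|1-\eta A|\le1-\eta A/6\le1-\omega/7.$$

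This gives the decay of $s$. If $\rho<1$, then $\eta\le24/35$, so $\eta A<1$ on $\mathcal R_1$.

**A margin for $g$.** For $0\le R\le\bar m$, we have $G(R)+RG(R^2)\le3$ and

$$g(R)+3\eta\varepsilon\le\bar m.\tag{16}$$

For $R\le1$, (16) follows from Proposition B.1, $\eta\le2/\kappa$ and $4/27+6\cdot10^{-4}<0.149$. For $R\ge1$, use $H(R)\ge\kappa/2$ and $\eta\kappa/2\le1$ in (12) to obtain

$$g(R)-1\le(\bar m-1)(1-\eta\kappa/2)\le\bar m-1-0.07\eta.$$

**Upper bound on the mean.** By (8) and (16), $m^+\le g(m)+3\eta\varepsilon\le\bar m$.

**Lower bound on the mean.** If $\eta A\le1$, then $m^+\ge0$. Otherwise $\rho=1$. Since $p/(1-p)\ge1/(N-1)$,

$$G(m)\ge G(0)\Big(1+\frac m{N-1}\Big)^{N-1}\ge G(0)(1+m/2)^2\ge2G(0)m.$$

It follows that

$$\frac{m^+}{\eta}\ge m\Big[(1-\varepsilon)\Big(\frac{1+\kappa}2+2e^{-18\kappa/17}\Big)-1.64\Big].$$

The minimum over $\kappa$ of the inner expression is $\frac12+\frac{17}{36}(1+\log\frac{72}{17})>1.65$. Hence $m^+\ge0$.

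**Invariance.** A state in $\mathcal R_2$ stays there. A state in $\mathcal R_1$ with $\eta A>1$ has $|s^+|\le\eta A-1\le\bar s$, so it moves to $\mathcal R_2$. For a state in $\mathcal R_1$ with $\eta A\le1$, put $R=\sqrt{m^2+s^2}$. The triangle inequality, (8), $G(m)\le G(R)$ and (16) give

$$\sqrt{(m^+)^2+(s^+)^2}\le(1-\eta A)R+\eta B\le g(R)+3\eta\varepsilon\le\bar m.$$

This state stays in $\mathcal R_1$. ∎

### B.3 Convergence Analysis – Mean

**Proposition B.4 (Mean Convergence).** *Under the hypotheses of Proposition B.3, the following hold for $k\le n$.*

1. *If $\rho=1$, then $|m[k]-1|\le C(\varepsilon+\kappa e^{-c\omega k})$.*
2. *If $\rho<1$ and $\omega k\ge C\log(2+\kappa)$, then $m[k]\ge\rho/4$.*
3. *If $k\le1/(8\kappa\omega)$, then $m[k]\le1/(4\kappa)$.*

*Proof.* On $[0,\bar m]$, we have $G(m^2)\le1.38\,G(m)$ and $G(m)\le1.17$.

**Part 1.** Let $j=\lfloor k/2\rfloor$. Proposition B.3 gives $\kappa s[j]^2\le C\kappa e^{-\omega k/7}$. If $\kappa s[j]^2>1$, the claim follows from $|m[k]-1|\le1$. Otherwise, (8) and (11) give, for $j\le l<k$,

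$$|m[l+1]-g(m[l])|\le C\eta G(m[l])(\varepsilon+\kappa s[j]^2).$$

By (13), $\nu(\bar m-1)<0.4$. So $\Phi$ has an absolute Lipschitz constant on $(-\infty,\bar m]$, and this interval contains $m[l+1]$ and $g(m[l])$.

Put $\lambda_l=(1-b)\eta G(m[l])/2$. Then

$$(1-b)\omega/2\le\lambda_l\le\min\{1-\beta^2,\ \eta G(m[l])\}.$$

Proposition B.2 yields

$$\Phi(m[l+1])\le(1-\lambda_l)\Phi(m[l])+\lambda_lD,\qquad D=C(\varepsilon+\kappa s[j]^2).$$

Subtracting $D$ and iterating gives

$$|m[k]-1|\le\Phi(m[k])\le D+Ce^{-(1-b)\omega(k-j)/2}.$$

**Part 2.** Choose $j\le C\log(2+\kappa)/\omega$ with $\kappa s[j]^2\le1/4$. From step $j$ onward, (8) and (11) give $A\le1.81\,G(m)\le2B$. Therefore

$$\rho/2-m^+\le(1-\eta A)(\rho/2-m).$$

Since $\omega/2\le\eta A\le1$ and $m[j]\ge0$, we obtain $m[k]\ge\frac\rho2(1-e^{-\omega(k-j)/2})$.

**Part 3.** While $m\le1/(4\kappa)$, (8) and (11) give $B\le2G(0)$. Hence $m^+\le m+2\omega$, and the claim follows by induction. ∎

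*Proof of Theorem 4.2.* Apply Propositions B.3 and B.4(1) with $\varepsilon=0$, using $\mu=(1-m)/2$ and $\sigma[k]=|s[k]|/2$. ∎

## C Analysis of Stochastic Gradient Descent

This appendix assumes the hypotheses of Theorem 4.3. We choose $C_0$ sufficiently large, and then $N_0$. The constants $C,c$ do not depend on $C_0$. By (10), $\gamma\le2/\Gamma\le1$.

### C.1 Conservation of Gaussian Distributions

Define $(m,s)$ by (7), with $A[k]=A_1[k]$ and $B[k]=B_1[k]$ taken from the actual iterates. Set

$$\Delta=\frac{\rho}{\kappa^3\log N},\qquad K=\lceil N^2/\omega\rceil.$$

**Proposition C.1 (Tracking of All Weights).** *With probability at least $1-C/N$, the following hold. We have $\max_i|Z_i|\le2\sqrt{\log N}$ and $|\langle Z\rangle|\le\log N/\sqrt N$. For all $k\le K$, condition (8) holds with $\varepsilon=C/(\kappa^2\log N)$, and*

$$\max_i\big|u_i[k]-m[k]-s[k]Z_i\big|\le\Delta.\tag{17}$$

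*Proof.* Let $r$ be the smallest even integer with $r\ge20/\delta$. With probability at least $1-C/N$,

$$\max_i|Z_i|\le2\sqrt{\log N},\qquad |\langle Z\rangle|,\ |\langle Z^2\rangle-1|\le\frac{\log N}{\sqrt N},\qquad \langle Z^{2r}\rangle\le C.$$

This follows from Gaussian and chi-square tail bounds, and from Chebyshev's inequality for the last condition. Fix such a $Z$.

**Decomposition.** By (5) and (7), $u_i=m+sZ_i+d_i+e_i$, where $d_i[0]=e_i[0]=0$ and

$$d_i^+=(1-\eta A)d_i+\eta(A-A_i)u_i+\eta\rho(B_i-B),\qquad e_i^+=(1-\eta A)e_i+\zeta_i.$$

Let $\tau$ be the first $k$ with $\max_i|e_i[k]|>\Delta/2$. We first prove (8) and (17) for every $k<\tau$, by induction.

Suppose they hold at all steps before $k$. Then Proposition B.3 applies with $n=k$. At those earlier steps, $\|u\|_\infty\le C\sqrt{\log N}$.

**Bound on $d_i$.** At the earlier steps, $A_i/A=a_1/a_i$ and $B_i/B=b_1/b_i$ are both $1+O(p\log N)$. Thus $|d_i[k]|\le Cp(\log N)^{3/2}v[k]$, where

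$$v[0]=0,\qquad v^+=|1-\eta A|\,v+\eta(A+\rho B).$$

If $\eta\le1/2$, then $\eta A\le1$, and (7) gives $v\le1+m$ by induction. If $\eta>1/2$, then $\kappa<3$, so $A\ge c$ and $B\le2$. In this case $v^+\le(1-\eta A/6)v+C\eta A$. In both cases $v[k]\le C$.

Now $p\le N^{-9/10}$, whereas $\Delta\ge N^{-4/5}/\log N$. Hence $|d_i[k]|\le\Delta/2$, which proves (17) at step $k$.

**Approximation of the coefficients.** By (17),

$$|\langle u\rangle-m|+|\langle u^2\rangle-m^2-s^2|\le C\big(\Delta+\log N/\sqrt N\big).$$

Expand the logarithm of each factor of $A$ and $B$, using $\|u\|_\infty\le C\sqrt{\log N}$. This gives

$$\log A=Np(m^2+s^2-1)+O(\varepsilon_1),\qquad \log B=Np(m-1)+O(\varepsilon_1),\tag{18}$$

where

$$\varepsilon_1=\kappa\Delta+\frac{\kappa\log N}{\sqrt N}+p\log N+Np^2\log^2N\le\frac C{\kappa^2\log N}.$$

The last inequality uses $\kappa\le N^{1/10}$. The same expansions hold for $\log G(m^2+s^2)$ and $\log G(m)$. This proves (8), with a constant that does not depend on the constant in the induction hypothesis. Since $\varepsilon\le10^{-4}$ for large $N$, the induction is complete.

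**Moments of one sample.** Fix $k<\tau$ and condition on the past. Write $u=m\mathbf 1+\tilde u$. By (17) and $|s|\le2\sigma$,

$$|\langle\tilde u\rangle|\le C/\kappa,\qquad \langle|\tilde u|^j\rangle\le C(\sigma^2+1/\kappa)\quad(2\le j\le2r).$$

Also $m^j\le m^2+C/\kappa$ for these $j$, because $0\le m\le\bar m$. The binomial expansion gives $\langle u^j\rangle\le m^2+C(\sigma^2+1/\kappa)$. For even $j$ in this range, (18) therefore implies

$$\mathbb E\Pi_i^j=\prod_{l\ne i}(1-p+pu_l^j)\le2e^{Np(\langle u^j\rangle-1)}\le CAe^{C\kappa\sigma^2}.$$

By (4), for $j\in\{2,r\}$,

$$\mathbb EY_i^j\le Cp\big(\mathbb E\Pi_i^j+u_i^j\,\mathbb E\Pi_i^{2j}\big)\le pAW^{j/2},\qquad W=C_1e^{C_1\kappa\sigma^2}\log N.$$

Here $C_1$ depends only on $b,\delta$. We take $C_0\ge C_1$.

**Moments of one batch.** Rosenthal's (1970) inequality states that i.i.d. centered variables satisfy

$$\mathbb E\Big|\sum_{l=1}^MX_l\Big|^r\le C_r\big(M\,\mathbb E|X_1|^r+(M\,\mathbb EX_1^2)^{r/2}\big).$$

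Since $\gamma Mp=\eta$, $\gamma\le1$ and $\eta A\le2$, we obtain

$$\mathbb E\zeta_i^2\le\eta A\,\gamma W,\qquad \mathbb E\zeta_i^r\le C\eta A(\gamma W)^{r/2}.$$

These bounds are trivial when $M=\infty$.

**Bound on $e_i$.** For real $y$ and $\zeta$,

$$(y+\zeta)^r\le y^r+ry^{r-1}\zeta+C(y^{r-2}\zeta^2+\zeta^r).$$

Apply this with $y=(1-\eta A)e_i$, and use $|1-\eta A|\le1-\eta A/6$. Then

$$\begin{aligned}\mathbb E(e_i^+)^r&\le(1-\eta A/6)e_i^r+C\eta A\big(\gamma We_i^{r-2}+(\gamma W)^{r/2}\big)\\&\le e_i^r+C\eta(\gamma W)^{r/2}.\end{aligned}$$

The second line uses Young's inequality and $A\le1.64$. Summing over steps before $K\wedge\tau$ gives

$$\mathbb E\,e_i[K\wedge\tau]^r\le C\eta K(\gamma W)^{r/2}.$$

By (10),

$$\gamma W/\Delta^2\le C\Lambda^{-\delta}\kappa^6\log^3N\le C\Lambda^{-\delta}\log^9\Lambda\le C\Lambda^{-\delta/2}.$$

Also $N\eta K\le CN^3/G(0)\le C\Lambda^4$. Markov's inequality and a union bound over $i$ now give

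$$\mathbb P(\tau\le K)\le C\Lambda^{4-r\delta/4}\le C/N.\qquad∎$$

### C.2 Behavior Close to Convergence

**Proposition C.2 (Local Contraction).** *Let $\rho=1$ and $z=u-\mathbf 1$. There is a radius $r_0=c/\kappa^2\le1/2$ such that, whenever $\|z\|_\infty\le r_0$,*

$$\mathbb E\big[\|z^+\|_2^2\mid z\big]\le\vartheta\|z\|_2^2,\qquad \vartheta=1-(1-b)\eta/4.$$

*Proof.* Take $r_0\le\min\{1/2,1/\kappa\}$.

**Drift.** On the cube $\|z\|_\infty\le r_0$, the quantities $A_i$, $u_iu_jA_{ij}$ and $B_{ij}$ are all $1+O(\kappa r_0)$. Bounding row sums in (6) gives

$$\|\nabla^2F(u)-\nabla^2F(\mathbf 1)\|_{\rm op}\le C\kappa^2r_0.$$

Choose the constant in $r_0$ so that this is at most $(1-b)/4$. The eigenvalues of $I-\eta\nabla^2F(u)$ then lie in $[-b,\,1-\eta/2]$. Integrating along the segment from $\mathbf 1$ to $u$ gives

$$\|z-\eta\nabla F(u)\|_2\le\big(1-(1-b)\eta/2\big)\|z\|_2.$$

**Noise.** Telescoping gives $|1-\prod_{j\in S}u_j|\le e^{r_0|S|}\sum_{j\in S}|z_j|$. By (4) and Cauchy–Schwarz,

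$$\|Y\|_2^2\le|S|^2e^{4r_0|S|}\sum_{j\in S}z_j^2.$$

Given $j\in S$, we have $|S|=1+J$ with $J\sim\mathrm{Bin}(N-1,p)$. Moreover,

$$(1+J)^2e^{4r_0(1+J)}\le C\kappa^2e^{5J/\kappa},\qquad \mathbb Ee^{5J/\kappa}\le\exp\big(\kappa(e^{5/\kappa}-1)\big)\le C.$$

Hence $\mathbb E\|\zeta\|_2^2\le C\eta\gamma\kappa^2\|z\|_2^2$. Since $\gamma\kappa^2\le2\Lambda^{-\delta}\log^2\Lambda$, this is at most $(1-b)\eta\|z\|_2^2/4$ for large $N$. The noise is centered, so adding the two squared contributions proves the claim. ∎

### C.3 Closure

*Proof of Theorem 4.3.* Let $\mathcal E$ be the event of Proposition C.1. For large $N$, we have $NT\le K$. Also $\omega T\ge2C_0\log N$.

**Part 1.** Put $T_1=\lfloor T/2\rfloor$. On $\mathcal E$, Propositions B.3 and B.4 give, for $T_1\le k\le T$,

$$\|z[k]\|_\infty\le\frac C{\kappa^2\log N}+C\kappa e^{-c\omega k}+2\sqrt{\log N}\,e^{-\omega k/7}+\Delta\le r_0,$$

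provided $C_0$ and $N_0$ are large.

Let $\tau'$ be the first $k\ge T_1$ with $\|z[k]\|_\infty>r_0$. Thus $\tau'>T$ on $\mathcal E$. Without conditioning on $\mathcal E$, define

$$X_k=\vartheta^{-(k-T_1)}\|z[k]\|_2^2\;\mathbb 1\{T_1<\tau',\ k\le\tau'\},\qquad k\ge T_1.$$

By Proposition C.2, this is a nonnegative supermartingale, and $X_{T_1}\le Nr_0^2$. The maximal inequality gives $\sup_kX_k\le N^2r_0^2$ with probability at least $1-1/N$.

Since $\eta\ge\omega$, a large $C_0$ ensures $N^2\vartheta^{T-T_1}\le1$. On the intersection of the two events,

$$\|z[k]\|_2^2\le r_0^2\,\vartheta^{k-T}\qquad(T\le k\le\tau').$$

A finite $\tau'$ would contradict this bound at $k=\tau'$. So the bound holds for all $k\ge T$. Part 1 follows from $\|w-w^{\rm true}\|_2=\|z\|_2/2$ and $r_0\le1/2$.

**Part 2.** For $\rho=1$, use part 1. For $\rho<1$, Propositions B.3 and B.4(2) give, on $\mathcal E$ and for $T\le k\le NT$,

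$$u_i[k]\ge\rho/4-2\sqrt{\log N}\,e^{-\omega T/7}-\Delta.$$

This is positive for large $C_0$ and $N$, because $\rho\ge N^{-1/2}$ and $\Delta/\rho\to0$.

**Part 3.** If $k\le\Lambda/(16\kappa\alpha)=1/(8\kappa\omega)$, Proposition B.4(3) gives $m[k]\le18/68$ on $\mathcal E$. By (17), $\langle u[k]\rangle\le1/3$ for large $N$. Therefore

$$\|w[k]-w^{\rm true}\|_1\ge\frac N2\big(1-\langle u[k]\rangle\big)\ge\frac N3.\qquad∎$$

## D Analysis of the Clipped XOR Node

**Proposition D.1 (Gradient Alignment on the Cube).** *Let $N\ge18$ and $0<p\le1/N$. For every $u\in[-1,1]^N$,*

$$\nabla F(u)\cdot(u-\mathbf 1)\ge0.108\,\|u-\mathbf 1\|_2^2.$$

*Proof.* Put $V=\|u-\mathbf 1\|_2^2$, $\mathsf A=\prod_ia_i$ and $\mathsf B=\prod_ib_i$. Define

$$P=\sum_i\Big(1-\frac{b_i}{a_i}\Big),\qquad E=\sum_i\frac{(a_i-b_i)^2}{a_ib_i},$$

so that $P+E=\sum_i(a_i/b_i-1)$. Since $a_i-b_i=pu_i(u_i-1)$, (6) gives

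$$\begin{aligned}\nabla F\cdot(u-\mathbf 1)&=\sum_i(u_i-1)^2B_i+\frac1p\sum_i(a_i-b_i)(A_i-B_i)\\&\ge\mathsf BV+\frac{(\mathsf A-\mathsf B)P-\mathsf BE}{p}.\end{aligned}$$

The inequalities $1-1/y\le\log y\le y-1$ imply $P\le\log(\mathsf A/\mathsf B)\le P+E$. Thus $(\mathsf A-\mathsf B)P\ge0$ unless $P<0<\log(\mathsf A/\mathsf B)$. In that case $P\ge-E$ and $\mathsf A-\mathsf B\le\mathsf B(e^E-1)$. In every case,

$$\nabla F\cdot(u-\mathbf 1)\ge\mathsf B\,(V-Ee^E/p).$$

We have $a_i\ge17/18$, $b_i\ge8/9$ and $V\le4N$. Hence $E\le1.2p^2V\le4.8/18$, and $Ee^E/p\le V/10$. Finally,

$$\mathsf B\ge(1-2/N)^N\ge(8/9)^{18}>0.12.\qquad∎$$

*Proof of Theorem 4.5.* Let $z=u-\mathbf 1$ and $V=\|z\|_2^2$. On the cube, $|\Pi_i|\le1$ and $|1-\prod_{j\in S}u_j|\le\sum_{j\in S}|z_j|$. Since $\partial_iF=-\mathbb E[\Pi_i(1-u_i\Pi_i)]$,

$$|\partial_iF|\le|z_i|+p\sum_{j\ne i}|z_j|,\qquad\text{so}\qquad\|\nabla F\|_2^2\le(1+\kappa)^2V\le4V.$$

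With $J\sim\mathrm{Bin}(N-1,p)$, we also have

$$\mathbb E\|Y\|_2^2\le\mathbb E\Big[|S|^2\sum_{j\in S}z_j^2\Big]=p\,\mathbb E(1+J)^2\,V\le5pV.$$

Clipping does not increase the distance to $\mathbf 1$. Using Proposition D.1, $\eta\le2/55$ and $\gamma\le1/100$, we obtain

$$\mathbb EV^+\le\big(1-0.216\eta+4\eta^2+5\eta\gamma\big)V\le(1-\eta/50)V.$$

This is the stated rate. Rounding can fail only if $\|w-w^{\rm true}\|_2^2\ge1/4$. By Markov's inequality, this has probability at most $4Ne^{-\alpha pk/25}$. ∎

## E Proofs of the Lower Bounds

*Proof of Proposition 5.1.* Let $\Psi(u)=u-\eta\nabla F(u)$. Since $\beta>1$ and $1+\kappa>1-p$,

$$L:=2\beta-1>L':=\max\{1,|1-\eta(1-p)|\}.$$

Choose $\epsilon>0$ with $L-2\epsilon>L'+2\epsilon$. Choose a closed ball $U$ around $\mathbf 1$ on which $\|D\Psi-D\Psi(\mathbf 1)\|_{\rm op}\le\epsilon$.

**Orbits that stay in $U$.** Split vectors into components parallel and perpendicular to $\mathbf 1$. Suppose two points of $U$ differ by $v$, with $\|v^\perp\|\le\|v^\parallel\|$. Their images differ by a vector $\tilde v$ satisfying

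$$\|\tilde v^\parallel\|\ge(L-2\epsilon)\|v^\parallel\|,\qquad\|\tilde v^\perp\|\le(L'+2\epsilon)\|v^\parallel\|.$$

The condition on the difference persists, and the parallel component grows geometrically. So the closed set $\mathcal S$ of points whose orbits stay in $U$ meets each line parallel to $\mathbf 1$ at most once. By Fubini's theorem, $\mathcal S$ is null.

**Preimages.** By (6), as $y\to\infty$,

$$y^{-(2N-2)}\nabla^2F(y\mathbf 1)\to p^{N-1}(2\cdot\mathbf 1\mathbf 1^T-I),$$

which is invertible. Hence $\det D\Psi$ is a nonzero polynomial, and $\Psi$ is a local diffeomorphism outside a null set. Preimages of null sets under $\Psi$ are therefore null. Every initial point whose orbit converges to $\mathbf 1$ lies in the null set $\bigcup_k\Psi^{-k}(\mathcal S)$. ∎

*Proof of Proposition 5.2.* Define a reference distribution with the same law of $x$. Its label is uniform when $x\ne0$. When $x=0$, its label has the true law, which does not depend on the target.

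Fix a query $\phi$. Let $P_0$ be its reference mean, and let $P_t$ be its mean for target signs $t\in\{\pm1\}^N$. Identify $x$ with its support $S$, and put

$$\pi(S)=p^{|S|}(1-p)^{N-|S|},\qquad\psi(S)=\tfrac12\big(\phi(S,0)-\phi(S,1)\big).$$

Then

$$P_t-P_0=\rho\sum_{S\ne\emptyset}\pi(S)\psi(S)\prod_{i\in S}t_i.$$

Conditioning on $x$ shows that $\sum_{S\ne\emptyset}\pi(S)\psi(S)^2\le\mathrm{Var}_0(\phi)\le P_0(1-P_0)$.

**Moment bound.** Bonami's (1970) inequality states that, for uniform signs and $r\ge2$,

$$\Big\|\sum_Sc_S\prod_{i\in S}t_i\Big\|_r^2\le\sum_S(r-1)^{|S|}c_S^2.$$

Since $(r-1)p\le1-p$, we have $(r-1)^{|S|}\pi(S)\le(r-1)/\Lambda$ for all $S\ne\emptyset$. Therefore

$$\|P_t-P_0\|_r^2\le(r-1)\rho^2P_0(1-P_0)/\Lambda.$$

By Markov's inequality, the bound

$$(P_t-P_0)^2\le\frac{P_0(1-P_0)}{2n}\tag{19}$$

fails for at most a fraction $(2(r-1)\rho^2n/\Lambda)^{r/2}$ of the targets.

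**Validity of the reference answer.** We have $P_0(1-P_0)\le P_t(1-P_t)+|P_t-P_0|$. Thus (19) implies

$$(P_t-P_0)^2\le\frac1n\max\{P_t(1-P_t),\ |P_t-P_0|\},$$

so $P_0$ is a valid answer.

**Conclusion.** Let the oracle return $P_0$ whenever this is valid, and $P_t$ otherwise. Fix the algorithm's random bits and run it on the reference answers. This determines at most $Q$ queries and one output, all independent of $t$. Unless (19) fails for one of these queries, the actual run is the same. That output is correct for at most a fraction $2^{-N}$ of the targets. A union bound completes the proof. ∎

*Proof of Proposition 5.3.* After $n$ samples, let $U$ be the number of coordinates that have never been active. Then $U\sim\mathrm{Bin}(N,(1-p)^n)$. Given the data, the corresponding target bits remain independent and uniform. The success probability is therefore at most

$$\mathbb E\,2^{-U}=\big(1-\tfrac12(1-p)^n\big)^N\le e^{-N(1-p)^n/2}.$$

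Success probability $1/2$ requires $N(1-p)^n\le2$. The claim follows from $1-p\ge e^{-p/(1-p)}$. ∎
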